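# Delay and Packet Loss Together Force an Exponential Worst-Case Penalty in Distributed ADMM That Reuses Old Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fully distributed alternating direction method of multipliers (ADMM) for wind farm power optimization converges over perfect links once its penalty exceeds twice the Lipschitz constant $L$ of the local gradients. Simulations suggest that it also tolerates delay and packet loss when each turbine reuses the last message received. This paper bounds the worst-case penalty needed for this, over all smooth box-constrained problems with at most $d$ downstream neighbors per turbine, link delay $s$, and at most $B$ consecutive losses per link. With loss alone, a penalty polynomial in $B$ and $d$ suffices. With delay alone, the threshold is $(2/\pi^2+O(1/s))ds^2L$. With both, and $d\ge2$, it lies between $d^{s+B}L$ and $(d+1)^{s+B}L$ up to polynomial factors, and it attains the latter order when $d^{2B-1}\ge2(s+B)$. The exponential lower bound holds even for a strongly convex total cost. It uses constructed costs, not a wake model, and a periodic loss pattern.**

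***Index Terms*—ADMM, communication delay, packet loss, nonconvex optimization, lower bounds, wind farms.**

## I. Introduction

Turbines in a wind farm interact through wakes, so maximizing the total power is a sparse nonconvex problem. Xu, Chu, Geng and Nian [1] solve it by general form consensus ADMM with turbine-to-turbine messages. Extending [2], they prove convergence to the stationary set over perfect links. A penalty $\rho>2L$ satisfies their conditions; see [3] for tight synchronous results. They also simulate a fixed link delay together with packet loss, letting each turbine continue with the last message received. The method converges in these tests with an unchanged penalty, and a rigorous analysis is left as future work.

Existing guarantees for nonconvex asynchronous ADMM concern other protocols. In [4], a master holds all primal and dual variables and only gradients are stale. In [5], the method runs on a mesh, but a node updates its consensus variable only when all its neighbors have reported. Both use a penalty quadratic in the delay bound. In [6] and [7], a proximal term that grows with the delay is added to the consensus update. For convex costs, other variants tolerate random loss [8] or arbitrary delay [9].

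All these parameter conditions are at most polynomial in the delay, so one might expect the same for the protocol of [1]. This paper shows that this is false. To our knowledge, no lower bound on its penalty in terms of delay or loss has been published. The contributions are as follows.

(a) For $d\ge2$ and $s,B\ge1$, we construct a problem with a strongly convex total cost on which the method oscillates forever for all $L<\rho\le d^{s+B-1}L/100$. For $B=1$, only one message in $s+1$ is lost, and only in the downstream direction.

(b) We prove convergence for all smooth box-constrained problems once $\rho/L$ exceeds $(d+1)^{s+B}$ times a polynomial in $s+B$. The exponent $s+B$ is therefore sharp.

(c) We show that neither impairment causes this growth alone. Without delay, a polynomial penalty suffices. Without loss, we determine the threshold with its leading constant as $s\to\infty$.

Several ideas come from earlier work. Tracking the value on which an asynchronous averaging process would agree is due to Tsitsiklis, Bertsekas and Athans [10]. Time-varying averaging is known to be exponentially slow on some networks [11]. Our example runs two interleaved copies of a problem, in the spirit of the graph covers used for min-sum algorithms in [12]. The loss-free analysis uses a multiplier of Zames–Falb type [13].

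Section II states the model, Section III gives the example, and Section IV gives the thresholds. Section V concludes, and the appendices contain the proofs.

## II. Consensus Problem and Communication Model

### A. Problem Formulation

The turbines form a directed graph, in which an edge $(i,j)$ means that $i$ is upstream of $j$. Let $\mathcal M_i$ consist of $i$ and its $d_i$ downstream neighbors, and put $\theta_i=1/(d_i+1)$. For a joint action $u$, let $u_{[j]}$ collect the entries $u_i$ with $j\in\mathcal M_i$. The problem is

$$\text{minimize}\quad F(u)=\sum\nolimits_j f_j(u_{[j]})\quad\text{over }u\in\mathcal U=\prod\nolimits_i\mathcal U_i. \tag{1}$$

*Assumption 1:* Each $\nabla f_j$ is globally $L$-Lipschitz, each $\mathcal U_i$ is a compact interval, and $d_i\le d$ for all $i$.

Turbine $j$ stores a copy $x_j$ of $u_{[j]}$ and a multiplier $\lambda_j$. Their entries for $u_i$ are $x_{j,i}$ and $\lambda_{j,i}$. A *stationary solution* consists of a first-order stationary point $u$ of (1), with $x_j=u_{[j]}$ and $\lambda_j=-\nabla f_j(x_j)$.

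### B. ADMM With Delay and Loss

For $\rho>L$ and $t\ge1$, Algorithm 1 of [1] with the protocol of [1, Section V-C] reads

$$u_i^t=\Pi_{\mathcal U_i}\Big(\theta_i\sum\nolimits_{j\in\mathcal M_i}(x_{j,i}+\lambda_{j,i}/\rho)^{\beta_{ij}(t-1)}\Big), \tag{2a}$$

$$x_j^t=\arg\min_x\ f_j(x)+\langle\lambda_j^{t-1},x-\tilde u_j^t\rangle+\tfrac\rho2\|x-\tilde u_j^t\|^2, \tag{2b}$$

$$\lambda_j^t=\lambda_j^{t-1}+\rho(x_j^t-\tilde u_j^t),\qquad\text{where }\tilde u_{j,i}^t=u_i^{\alpha_{ij}(t)}. \tag{2c}$$

The maps $\alpha_{ij}$ and $\beta_{ij}$ give the index of the last message received in the downstream and upstream directions. A turbine's own data are current, so $\alpha_{ii}(t)=\beta_{ii}(t)=t$.

*Assumption 2:* For $j\ne i$, each map $\phi\in\{\alpha_{ij},\beta_{ij}\}$ satisfies, at every integer $t$, either $\phi(t)=t-s$ or $\phi(t)=\phi(t-1)$. In the second case, message $t-s$ is lost. At most $B$ consecutive messages are lost.

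Thus $\phi$ is nondecreasing and $t-s-B\le\phi(t)\le t-s$. Values with $t\le0$, including messages in transit, are initial data, with $u^t\in\mathcal U$. We write $W=2s+2B+1$.

As in [1], a run *converges* if its distance to the set of stationary solutions tends to zero. The *penalty threshold* $\Gamma(d,s,B)$ is the infimum of all $\Gamma\ge1$ such that, whenever $\rho>\Gamma L$, every run satisfying Assumptions 1 and 2 converges.

## III. An Example With Persistent Oscillation

Fix $d\ge2$ and $s,B\ge1$, and put $\ell=s+B$.

*Network.* Take turbines $1,2,3$ with edges $(1,2),(1,3),(2,3)$. Add $d-1$ turbines, with edges from $1$ and $2$, so that $d_1=d_2=d$. This graph is acyclic. Let $\mathcal U_i=[-1,1]$ for all $i$.

*Costs.* Let $\Phi$ be an even function with $\Phi'(w)=\min\{\max\{w-2.1,0\},0.3\}$ for $w\ge0$. Put $K(a,b)=\frac L{14}\Phi(3a+2b)$ and $\nu=L/150$. Define

$$f_2=\tfrac\nu2x_{2,2}^2+K(x_{2,2},x_{2,1}),\qquad f_3=\tfrac\nu2x_{3,3}^2-K(x_{3,2},x_{3,1}),$$

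and $f_j=\frac\nu2x_{j,j}^2$ for all other $j$. Assumption 1 holds because $13/14+1/150<1$. The terms in $K$ cancel in (1), so $F(u)=\frac\nu2\|u\|^2$ and the only stationary point is $0$.

*Losses.* Write $t=m\ell+h$ with $1\le h\le\ell$, and say that $t$ has *depth* $h$ in *block* $m$. On every edge, the message $u_i^t$ is lost exactly when $h\le B$. The message $(x_j^t,\lambda_j^t)$ is lost exactly when $h\le B-1$. Assumption 2 holds because $\ell>B$.

*Initial data.* For all $t\le0$, let $u_j^t=x_{j,j}^t=-1$, let $x_{j,i}^t=1$ for $i\ne j$, and let $\lambda_j^t=-\nabla f_j(x_j^t)$.

Finally, let $z$ be the root in $[d,d+1)$ of

$$z+dz^{1-2B}=d+1. \tag{3}$$

It exists because the left side is at most $d+1$ at $z=d$ and larger at $z=d+1$. It is unique because the left side is convex and $1$ is also a root.

**Theorem 1:** If $L<\rho\le Lz^{s+B}/(100d)$, then in this example

$$(-1)^m u_i^{m\ell+h}\ge1-2z^{-h}\qquad(i=1,2;\ m\ge0;\ 1\le h\le\ell). \tag{4}$$

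In particular, the run does not converge, and $\Gamma(d,s,B)\ge z^{s+B}/(100d)$.

*Proof:* See Appendix A. ■

*Remark 1:* The messages in transit form two groups, one near $+1$ and one near $-1$. The losses remove the messages sent just after a turbine switches groups, and these are the messages that would mix the groups. The remaining mixing is of order $z^{-\ell}$, so a force of order $L/\rho$ can overcome it. This force arises because turbine 2 evaluates $K$ across the two groups while turbine 3 evaluates it within one, so the two terms no longer cancel.

For example, with $d=6$, $s=2$ and $B=5$, the run fails for all $L<\rho\le1370L$. With $d=6$, $s=8$ and isolated losses, it fails for all $L<\rho\le16000L$.

## IV. Penalty Thresholds

The first result shows that the exponent in Theorem 1 cannot be increased, and that the delay is essential.

**Theorem 2:** For all $d\ge1$ and $s,B\ge0$,

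$$\Gamma(d,s,B)\le850\,W^{9/2}(d+1)^{s+B},\qquad \Gamma(d,0,B)\le850\,(2B+1)^{7/2}(d+1)^2.$$

*Proof:* See Appendix B. ■

The second shows that the losses are essential too.

**Theorem 3:** There are absolute constants $C$ and $s_0$ such that, for all $d\ge1$ and $s\ge s_0$,

$$\Big|\Gamma(d,s,0)-\frac2{\pi^2}ds^2\Big|\le Cds.$$

*Proof:* See Appendix C. ■

**Corollary 1:** For $d\ge2$ and $s,B\ge1$,

$$\frac{d^{s+B}}{100d}\le\Gamma(d,s,B)\le850\,W^{9/2}(d+1)^{s+B}.$$

If also $d^{2B-1}\ge2(s+B)$, then $\Gamma(d,s,B)\ge(d+1)^{s+B}/(200d)$.

*Proof:* Apply Theorems 1 and 2 with $z\ge d$. For the last claim, (3) gives $z\ge(d+1)(1-d^{1-2B})$. Bernoulli's inequality then gives $z^{s+B}\ge(d+1)^{s+B}/2$. ■

For fixed $d\ge2$, the threshold thus changes abruptly in two ways.

(a) As a function of $B$, it is polynomially bounded when $s=0$. For every fixed $s\ge1$, it is $(d+1)^{B+o(B)}$.

(b) As a function of $s$, it is quadratic when $B=0$. For every fixed $B\ge1$, it is exponential.

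*Remark 2:* These are worst-case statements for the smooth problem class covered by the analysis of [1]. They do not conflict with its simulations, which use a particular wake model and random losses.

## V. Conclusion

The convergence theorem of [1] extends to fixed delay and bounded loss bursts, but for $d\ge2$ only with a penalty exponential in $s+B$ when both are present. A polynomial guarantee therefore requires changing the protocol or restricting the costs or the loss patterns.

This paper does not determine the exact exponential base when $B$ is small relative to $\log s$. It also leaves open the mixed case with $d=1$, the optimal polynomial for loss alone, and whether a physical wake model can produce the oscillation.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $\Delta$ is the backward difference in $t$, and $g_j^t=-\lambda_j^t/\rho$. The subproblem (2b) is strongly convex, so (2b) and (2c) are equivalent to

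$$g_j^t=\nabla f_j(x_j^t)/\rho,\qquad x_j^t=\tilde u_j^t-\Delta g_j^t. \tag{5}$$

The quantity averaged in (2a) is $x_{j,i}-g_{j,i}$. Put $J_{ij}(t)=\alpha_{ij}(\beta_{ij}(t-1))$.

*Message indices.* Let $t=m\ell+h$ and $j\ne i$. Then $t-s=(m-1)\ell+h+B$. If $h+B\le\ell$, this message has depth greater than $B$ and is received. Otherwise it has depth $h-s\le B$ in block $m$, so it is lost and the last message of block $m-1$ is reused. The same reasoning applies to $t-1-s$ in the upstream direction. Hence:

- $\alpha_{ij}(t)$ has depth $\min\{h+B,\ell\}$ in block $m-1$;
- $\beta_{ij}(t-1)$ has depth $\min\{h+B-1,\ell\}$ in block $m-1$;
- $J_{ij}(t)$ has depth $\min\{h+2B-1,\ell\}$ in block $m-2$.

*Induction hypothesis.* Put $\eta=\nu/\rho<1/150$, $k=0.3L/(14\rho)$ and $\sigma=(-1)^m$. We prove the following for $i=1,2$, by induction on $t$:

1. $\sigma u_i^t\ge1-2z^{-h}$.
2. $g_{i,i}^t=\eta x_{i,i}^t$, $|x_{i,i}^t|\le1$ and $|x_{i,i}^t-u_i^t|\le2\eta$.
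3. $g_{j,i}^t=0$ and $x_{j,i}^t=\tilde u_{j,i}^t$ for $j\in\mathcal M_i\setminus\{i,3\}$.
4. $(g_{3,2}^t,g_{3,1}^t)=\sigma k(3,2)$ and $-\sigma x_{3,i}^t\ge-\sigma\tilde u_{3,i}^t$.

These hold in block $-1$ if we set $\tilde u_{j,i}^t=1$ there for $j\ne i$. The variables $u_j$ with $j\ge3$ decouple and can be ignored. Let $t\ge1$.

*Claim 1.* By claim 2 at time $t-1$, the turbine's own term in (2a) is within $3\eta$ of $u_i^{t-1}$. Moreover $\sigma u_i^{t-1}\ge1-2z^{1-h}$, which for $h=1$ just says $\sigma u_i^{t-1}\ge-1$.

The other $d$ terms come from block $m-1$. By claims 1, 3 and 4, each of them, multiplied by $\sigma$, is at least

$$1-2z^{-\min\{h+2B-1,\ell\}}\ge1-2z^{1-2B-h}-2z^{-\ell}.$$

The term from turbine 3 exceeds this bound by at least $2k$. Therefore $\sigma$ times the argument of the projection is at least

$$1-2z^{-h}\,\frac{z+dz^{1-2B}}{d+1}+\frac{2k-3\eta-2dz^{-\ell}}{d+1}.$$

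The first fraction equals $1$ by (3). The second is nonnegative, because $2k-3\eta\ge0.02L/\rho\ge2dz^{-\ell}$. Projection onto $[-1,1]$ preserves the bound, so claim 1 holds.

*Claims 2 and 3.* Since $z\ge2$, claim 1 gives $\sigma u_2^t\in[0,1]$. Every received action has depth at least $2$ in block $m-1$, so $-\sigma\tilde u_{j,i}^t\in[1/2,1]$ for $j\ne i$. Hence $|3u_2^t+2\tilde u_{2,1}^t|\le2$.

Consider the candidate given by $x_{i,i}^t=(u_i^t+\eta x_{i,i}^{t-1})/(1+\eta)$, $g_{i,i}^t=\eta x_{i,i}^t$, and the values in claim 3. It satisfies claim 2. Also $|3x_{2,2}^t+2x_{2,1}^t|\le2+6\eta<2.1$, so $\nabla K$ vanishes there. The candidate thus solves (5) and is the actual iterate.

*Claim 4.* Take the candidate $(g_{3,2}^t,g_{3,1}^t)=\sigma k(3,2)$. Its increment is $0$ or $2\sigma k(3,2)$. So $x_{3,i}^t=\tilde u_{3,i}^t-\Delta g_{3,i}^t$ satisfies $-\sigma x_{3,i}^t\ge-\sigma\tilde u_{3,i}^t\ge1/2$. Then $-\sigma(3x_{3,2}^t+2x_{3,1}^t)\ge2.5$, and $\Phi'$ equals $-0.3\sigma$ at this point. The candidate solves (5), which completes the induction.

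Taking $h=\ell$ in (4) gives $|u_1^t|\ge1/2$ infinitely often, whereas the only stationary point is $0$. ■

## Appendix B: Proof of Theorem 2

Put $\epsilon=L/\rho$ and $\hat g_j^t=2g_j^t-g_j^{t-1}$. By (5), for $t>W$,

$$u_i^t=\Pi_{\mathcal U_i}(a_i^t-\theta_iG_i^t),\qquad a_i^t=\theta_i\sum_{j\in\mathcal M_i}u_i^{J_{ij}(t)},\qquad G_i^t=\sum_{j\in\mathcal M_i}\hat g_{j,i}^{\beta_{ij}(t-1)}. \tag{6}$$

Here $t-W\le J_{ij}(t)\le t-1$ and $J_{ii}(t)=t-1$. With $r_i^t=u_i^t-a_i^t$, the projection satisfies

$$(r_i^t+\theta_iG_i^t)(u_i^t-u')\le0\qquad\text{for all }u'\in\mathcal U_i. \tag{7}$$

Sums over time run up to a finite horizon, and $O(1)$ denotes a quantity bounded independently of that horizon. The norm $\|\cdot\|_2$ is Euclidean over all times and all entries $(j,i)$.

**Lemma 1:** Let $\epsilon\le1/4$. Then the iterates are bounded and

$$\|\Delta g\|_2\le\frac\epsilon{1-2\epsilon}\|\Delta\tilde u\|_2+O(1). \tag{8}$$

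If $\Delta u^t\to0$, the run converges.

*Proof:* For $t\ge2$, (5) gives

$$\|\Delta g^t\|\le\epsilon\big(\|\Delta\tilde u^t\|+\|\Delta g^t\|+\|\Delta g^{t-1}\|\big).$$

This yields (8). Since $\tilde u$ is bounded, it also shows that $\Delta g$ is bounded, and hence so are $x$ and $g$. If $\Delta u^t\to0$, then $\Delta g^t\to0$ and $x_j^t-u^t_{[j]}\to0$. By (6), every limit point satisfies $u_i=\Pi_{\mathcal U_i}(u_i-\theta_i\partial_iF(u)/\rho)$, so it is a stationary solution. ■

Let $\operatorname{osc}_t(y)$ be the maximum minus the minimum of $y^{t-W+1},\dots,y^t$. Consider the averaging recursion

$$y^t=\theta_i\sum\nolimits_{j\in\mathcal M_i}y^{J_{ij}(t)}. \tag{9}$$

Call the loss pattern *$(N,c)$-mixing*, with $N\ge W$ and $0<c\le1$, if the following holds for all $i$ and $t_0$. Every $y$ obeying (9) for $t>t_0$ satisfies $\operatorname{osc}_{t_0+N}(y)\le(1-c)\operatorname{osc}_{t_0}(y)$.

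**Lemma 2:** If the pattern is $(N,c)$-mixing and $\rho>75N^{7/2}L/c$, the run converges.

*Proof: Step 1 (reference point).* Continue $u_i$ after time $t$ by (9), and let $\bar u_i(t)$ be the limit, which exists by mixing. It is a convex combination of $u_i^{t-W+1},\dots,u_i^t$, with coefficients that depend only on $i$, $t$ and the pattern. If $q_i^t\in[0,1]$ is the coefficient of $u_i^t$, then

$$\bar u_i(t)-\bar u_i(t-1)=q_i^tr_i^t.$$

Let $t_n=W+nN$ and $\bar u^n=\bar u(t_n)$. With $t$ ranging over $(t_n,t_{n+1}]$, define

$$\gamma_i^n=\theta_i\partial_iF(\bar u^n)/\rho,\qquad e_i^n=\max_t|\theta_iG_i^t-\gamma_i^n|,\qquad S_i^n=\sum_tq_i^t|r_i^t|.$$

Let $D_i^n=\operatorname{osc}_{t_n}(u_i)$, and let $R_i^n$ be the maximum minus the minimum of $u_i$ over $(t_n-W,t_{n+1}]$. For these arrays use the norm $\|S\|^2=\sum_{n,i}(d_i+1)(S_i^n)^2$.

*Step 2 (descent).* Taking $u'=a_i^t$ in (7) gives $\gamma_i^nr_i^t\le-(r_i^t)^2+e_i^n|r_i^t|$. Also $\sum_tq_i^t(r_i^t)^2\ge(S_i^n)^2/N$ and $|\bar u_i^{n+1}-\bar u_i^n|\le S_i^n$. Applying the descent lemma to each $f_j$ gives

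$$F(\bar u^{n+1})-F(\bar u^n)\le\rho\sum_i(d_i+1)\Big[-\Big(\frac1N-\frac\epsilon2\Big)(S_i^n)^2+e_i^nS_i^n\Big].$$

Since $F$ is bounded on $\mathcal U$ and $\epsilon\le1/N$, summing over $n$ gives

$$\|S\|\le2N\|e\|+O(1). \tag{10}$$

*Step 3 (oscillation).* Fix $i$ and $n$, and drop these indices. After a reflection and a translation, assume that $\gamma\ge0$ and $\min\mathcal U_i=0$. Let $m$ be the smallest of the $W$ values ending at $t_n$.

Continue these values for $N$ steps in two ways. Let $y$ follow (9), and let $p$ follow (6) with $\theta_iG_i^t$ replaced by $\gamma$. Averaging and projection are nonexpansive in the maximum norm, so $|u^t-p^t|\le Ne$. Induction also gives, for $t_n<t\le t_{n+1}$,

$$\max\{y^t-N\gamma,0\}\le p^t\le\max\{y^t-\gamma,0\},\qquad m\le y^t\le m+D. \tag{11}$$

Let $\bar p$ be the convex combination of Step 1 at time $t_{n+1}$, applied to $p$, and put $\Lambda=\bar u^n-\bar p$. The same combination applied to $y$ equals $\bar u^n$. By (11), $p^t\le y^t-\min\{\gamma,m\}$. Since $N\ge W$, we obtain

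$$\min\{\gamma,m\}\le\Lambda\le S+Ne. \tag{12}$$

Mixing and (11) give two bounds on $D'=\operatorname{osc}_{t_{n+1}}(p)$:

$$D'\le(1-c)D+N\gamma,\qquad D'\le\max\{D+m-\gamma,0\}.$$

If $\gamma\le\Lambda$, use the first bound. Otherwise $m\le\Lambda$ by (12), and if $D'>0$ we add the first bound to $N$ times the second. In every case,

$$D'\le\Big(1-\frac c{N+1}\Big)D+N\Lambda.$$

By (11) and (12), all values of $p$ lie in $[m-N\Lambda,m+D]$. Returning from $p$ to $u$ yields

$$D^{n+1}\le\Big(1-\frac c{N+1}\Big)D^n+NS^n+3N^2e^n,\qquad R^n\le D^n+NS^n+3N^2e^n.$$

Together with (10), these give $\|D\|\le10N^3\|e\|/c+O(1)$ and

$$\|R\|\le15N^3\|e\|/c+O(1). \tag{13}$$

*Step 4 (gradient error).* The message indices used during $(t_n,t_{n+1}]$ lie in $I_n=[t_n-s-B,t_{n+1}-1]$. This set has at most $2N$ elements, and each time belongs to at most two such sets. By Cauchy–Schwarz,

$$\sum_i(d_i+1)(e_i^n)^2\le\sum_{b\in I_n}\sum_j\big\|\hat g_j^b-\nabla f_j(\bar u^n_{[j]})/\rho\big\|^2.$$

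By (5), each norm on the right is at most $(1+\epsilon)\|\Delta g_j^b\|+\epsilon\|\tilde u_j^b-\bar u^n_{[j]}\|$. The entry $i$ of the last difference is at most $R_i^n$ in absolute value. Similarly, $\|\Delta\tilde u\|_2\le\sqrt N\|R\|+O(1)$. Using (8) and $\epsilon\le1/4$,

$$\|e\|\le\sqrt2(1+\epsilon)\|\Delta g\|_2+\epsilon\sqrt{2N}\|R\|+O(1)\le5\epsilon\sqrt N\|R\|+O(1).$$

Substitute this in (13). Since $75N^{7/2}\epsilon/c<1$, we get $\|R\|=O(1)$. Hence $\Delta u^t\to0$, and Lemma 1 applies. ■

**Lemma 3:** Every pattern satisfying Assumption 2 is $(2W,(d+1)^{-s-B}/W)$-mixing. If $s=0$, it is $(2W,(d+1)^{-2})$-mixing.

*Proof:* Consider the random walk that moves from $t$ to $J_{ij}(t)$, with $j$ uniform in $\mathcal M_i$, and stops once it is at or below $t_0$. Then $y^t$ is the expected value of $y$ at the stopping point. If the walks from $t$ and $t'$ each visit a common time $\tau$ with probability at least $c$, then $|y^t-y^{t'}|\le(1-c)\operatorname{osc}_{t_0}(y)$.

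For the first claim, let $t_0+W<t'<t\le t_0+2W$. Run the walk from $t$ until it is at or below $t'+s+B$. It then lies in $[t'-s-B,t'+s+B]$, which has $W$ elements. One of these, $\tau_0$, has probability at least $1/W$. From both $\tau_0$ and $t'$, the time $\tau=\min\{\tau_0,t'\}$ is reached by at most $s+B$ unit steps. Each such step has probability at least $1/(d+1)$, which proves the claim.

Now let $s=0$, $t_1=t_0+W$ and $\tau=\min_jJ_{ij}(t_1+1)>t_0$. The maps $J_{ij}$ are nondecreasing, so all values after $t_1$ are convex combinations of $y^\tau,\dots,y^{t_1}$. If $\tau=t_1$, we are done. Otherwise the minimum is attained on a link $j\ne i$, whose indices we drop.

Since $\tau$ is a value of $\alpha$ and $s=0$, we have $\alpha(\tau)=\tau$. Let $\tau<t\le t_1$.

- If $\beta(t-1)=\beta(\tau-1)$, then $J(t)=J(\tau)$.
- Otherwise $\beta(t-1)\ge\tau$, so $\tau\le J(t)\le J(t_1+1)=\tau$.

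Every walk starting in $[\tau,t_1]$ therefore reaches $J(\tau)$ in at most two steps with probability at least $(d+1)^{-2}$. ■

Theorem 2 follows from Lemmas 2 and 3, since $75\cdot2^{7/2}<850$. ■

## Appendix C: Proof of Theorem 3

Let $B=0$ and put

$$T=2s+1,\qquad \omega_0=2\pi/T,\qquad \kappa=\omega_0^2/d,\qquad \mu=\kappa/2.$$

Then $1/\mu=(2/\pi^2)ds^2(1+O(1/s))$, so it suffices to show that $\Gamma=(1+O(1/T))/\mu$. We assume that $T$ is large. The letter $C$ denotes absolute constants, and the constants in $O(1/T)$ are also absolute. In (6), we now have $a_i^t=\theta_iu_i^{t-1}+(1-\theta_i)u_i^{t-T}$.

**Lemma 4:** Put $\psi_m(\omega)=1-\cos m\omega+\kappa\sum_{l=0}^{m-1}\cos l\omega$. For $\theta\in[1/(d+1),1]$ and $|\omega|\le\pi$,

$$\theta\psi_1(\omega)+(1-\theta)\psi_T(\omega)\ge(1-C/T)\,\mu\,(1+\omega^2).$$

*Proof:* The left side is even in $\omega$ and affine in $\theta$. For $\theta=1$ it is at least $2\mu+2\omega^2/\pi^2$, which suffices. So let $\theta=1/(d+1)$ and $\omega\ge0$. For $\omega>0$,

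$$\psi_T=(1+\kappa/2)(1-\cos T\omega)+(\kappa/2)\cot(\omega/2)\sin T\omega,\qquad 0\le\tfrac12\cot(\omega/2)\le1/\omega.$$

Put $\omega_1=\omega_0(1-2\pi^2/T)$. We first show that $\psi_T\ge\kappa$ on $[0,\omega_1]$.

- If $T\omega\le\pi/2$, all cosines in the sum are nonnegative and the first equals $1$.
- If $\pi/2\le T\omega\le\pi$, then $\psi_T\ge1$.
- Otherwise $\varphi=2\pi-T\omega$ lies in $[4\pi^3/T,\pi]$, and $\psi_T\ge2\varphi^2/\pi^2-4\pi\varphi/T\ge\varphi^2/\pi^2\ge\kappa$.

Since $\psi_1\ge\kappa$ and $\omega_1\le1$, the lemma holds on $[0,\omega_1]$.

For $\omega\ge\omega_1$, use $a(1-\cos\varphi)+b\sin\varphi\ge-b^2/(2a)$, valid for $a>0$. It gives $\psi_T\ge-\kappa^2/(2\omega_1^2)$, so

$$\psi_1+d\psi_T\ge1-\cos\omega+\mu(2-\omega_0^2/\omega_1^2)\ge1-\cos\omega+(1-C/T)\mu.$$

In this range, $1-\cos\omega\ge(1-C/T)\omega_0^2/2=(1-C/T)d\mu$. Also $(d+1)\mu\omega^2\le CT^{-2}(1-\cos\omega)$. Combining these bounds and dividing by $d+1$ proves the lemma. ■

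*Upper bound.* Let $\epsilon\le\mu$. Put $v=\Delta u$ and $\|v\|^2=\sum_{t,i}(d_i+1)(v_i^t)^2$. Apply (7) at time $t$ with $u'=u_i^{t-1}$ and weight $1+\kappa$, and at time $t-1$ with $u'=u_i^t$ and weight $1$. Summing gives

$$\sum_{t,i}(d_i+1)(\Delta r_i^t+\kappa r_i^t)v_i^t\le-\sum_{t,i}\Delta G_i^tv_i^t-\kappa\sum_{t,i}G_i^tv_i^t. \tag{14}$$

All sequences are bounded and all lags are bounded. Setting $v$ to zero outside the horizon therefore changes these sums by $O(1)$. Let $\hat v_i$ be the Fourier transform of the truncated sequence, and define

$$Q=\sum_i\frac{d_i+1}{2\pi}\int_{-\pi}^\pi(1+\omega^2)|\hat v_i|^2\,d\omega\ \ge\ \|v\|^2.$$

We have $r_i^t=\theta_iv_i^t+(1-\theta_i)\sum_{l=0}^{T-1}v_i^{t-l}$. By Parseval's identity and Lemma 4, the left side of (14) is at least $(1-C/T)\mu Q-O(1)$.

In the first sum on the right, write $\Delta\hat g^b=2\Delta g^b-\Delta g^{b-1}$ and shift the time index. Its absolute value is then at most $\|\Delta g\|_2\|2v-v^+\|+O(1)$, where $v^+$ is $v$ advanced by one step. Now $\|\Delta\tilde u\|_2\le\|v\|+O(1)$. Moreover,

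$$\|v\|\,\|2v-v^+\|\le\tfrac12\big(\|v\|^2+\|2v-v^+\|^2\big)\le Q,$$

because the middle expression has symbol $3-2\cos\omega\le1+\omega^2$. By (8), the first sum is at most $\epsilon Q/(1-2\epsilon)+O(1+\sqrt Q)$.

For the second sum, smoothness and the boundedness of $F$ on $\mathcal U$ give

$$-\sum_t\langle\nabla F(u^{t-1}),v^t\rangle/\rho\le\tfrac\epsilon2\|v\|^2+O(1).$$

The difference $G_i^t-\partial_iF(u^{t-1})/\rho$ is the sum over $j\in\mathcal M_i$ of the entries $i$ of $\hat g_j^b-\nabla f_j(u^{t-1}_{[j]})/\rho$, with $b\in\{t-1,t-1-s\}$. Each of these vectors has norm at most $(1+\epsilon)\|\Delta g_j^b\|+\epsilon\|\tilde u_j^b-u_{[j]}^{t-1}\|$. The entries of the last difference are sums of at most $2s$ increments of $u$. Hence (8) and Cauchy–Schwarz give

$$-\sum_{t,i}G_i^tv_i^t\le C\epsilon TQ+O(1+\sqrt Q).$$

Since $\kappa T\le C/T$ and $\epsilon\le C/T^2$, inequality (14) becomes

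$$(1-C/T)\mu Q\le(1+C/T)\epsilon Q+O(1+\sqrt Q).$$

If $\epsilon\le(1-C'/T)\mu$ for a large enough absolute constant $C'$, then $Q=O(1)$. Lemma 1 then gives convergence.

*Lower bound.* Give turbine 1 exactly $d$ downstream neighbors, and let all intervals be $[-1,1]$. Put $f_j=-\frac{\eta\rho}2x_{j,1}^2$ for $j\in\mathcal M_1$, with $0<\eta<1$ to be chosen. At a stationary point, $u_1\in\{-1,0,1\}$. Put $\delta=1-e^{-\mathrm i\omega}$ and

$$A=\frac{(1-e^{-\mathrm i\omega})+d(1-e^{-\mathrm iT\omega})}{d+1}.$$

Consider the sequences

$$u_1^t=\tfrac12\cos\omega t,\qquad x_{j,1}^t=\tfrac12\operatorname{Re}\frac{e^{\mathrm i\omega\alpha_{1j}(t)}}{1-\eta\delta},\qquad g_{j,1}^t=-\eta x_{j,1}^t,$$

with all other variables zero. They satisfy (5). They also satisfy (6), with the projection inactive, if $A(1-\eta\delta)=\eta(1+\delta)(1-A)$. This is equivalent to

$$A=\frac\eta{1+\eta}\,(2-e^{-\mathrm i\omega}). \tag{15}$$

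Write $\omega=(2\pi-\varphi)/T$. The ratio $A/(2-e^{-\mathrm i\omega})$ is real exactly when

$$(\sin\omega-d\sin\varphi)(2-\cos\omega)=\big[1-\cos\omega+d(1-\cos\varphi)\big]\sin\omega.$$

The left side is the larger at $\varphi=0$ and the smaller at $\varphi=2\omega_0/d$, so there is a root between them. At that root, the right side is at most $C\omega_0^3$. It follows that $\omega=\omega_0(1+O(1/T))$ and $\varphi=(\omega_0/d)(1+O(1/T))$. The ratio then equals

$$\frac{1-\cos\omega+d(1-\cos\varphi)}{(d+1)(2-\cos\omega)}=\mu\,(1+O(1/T)).$$

So (15) holds for some $\eta=\mu(1+O(1/T))$. For every $L<\rho\le L/\eta$, Assumption 1 holds. Taking the values at $t\le0$ as initial data gives a run in which $u_1^t$ stays in $[-1/2,1/2]$ and does not tend to $0$. Hence $\Gamma(d,s,0)\ge1/\eta$. ■
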